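\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F_2}
\newcommand{\lex}{\preccurlyeq}
\newcommand{\gex}{\succcurlyeq}

\begin{document}

\title{Finite-connectivity Sourlas codes decode\\ inside the paramagnetic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine rigorously the temperatures and noise levels at which a random regular Sourlas code is decoded by the signs of its thermal averages. Messages are unbiased, the channel is binary symmetric and the number $K$ of bits per check is odd. The message length tends to infinity first, and then $K\to\infty$ at fixed rate. The decoding boundary is not the ferromagnetic phase boundary. Shannon's bound is attained up to exactly twice the glass temperature, and decoding succeeds in a part of the paramagnetic phase, where almost all thermal averages are exponentially small. The boundary consists of three explicit arcs, the last of which comes from a freezing transition in the dual code. Beyond the boundary the overlap with the message tends to zero, so the region cannot be enlarged for this ensemble and decoder.
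\end{abstract}

\section{Introduction}

Reliable transmission over a noisy channel is possible at any rate below capacity \cite{shannon}. Sourlas \cite{sourlas} observed that the decoding of a parity check code is a problem about an Ising spin glass. A message $\xi\in\{\pm1\}^N$ is sent as $M$ products $c_\mu(\xi)$ of $K$ bits each, and the channel reverses each product independently with probability $p$. From the received signs $J_\mu$ one forms the Hamiltonian
\[
{\cal H}(S)=-\sum_{\mu=1}^M J_\mu c_\mu(S),
\]
and one estimates $\xi_i$ by ${\rm sign}\langle S_i\rangle$, the sign of the thermal average at temperature $T=1/\beta$. For uniformly distributed messages, the performance of a given code is the overlap
\begin{equation}
m=\frac1N\sum_i m_i,\qquad m_i=\E_{\xi,J}\big[\xi_i\,{\rm sign}\langle S_i\rangle\big].
\label{eq:m}
\end{equation}
It is largest at Nishimori's temperature, $\tanh\beta=1-2p$ \cite{rujan,nishimori}.

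Vicente, Saad and Kabashima \cite{vsk}, extending \cite{ks}, treated random codes in which every bit enters exactly $C$ checks. With the replica method they obtained the $(p,T)$ phase diagram for $K\to\infty$ at fixed rate $R=K/C$. Let $h$ be the binary entropy in nats, and define Shannon's noise level $p_c<1/2$ and the glass temperature $T_g=1/\beta_g$ by
\[
h(p_c)=(1-R)\ln2,\qquad \tanh\beta_g=1-2p_c .
\]
Their ferromagnetic (FERRO) phase, in which $m=1$, is $p<p_c$ for $T\le T_g$. For $T>T_g$ it is $p<p_F(\beta)$, where
\begin{equation}
\beta(1-2p_F)=R\ln2+\ln\cosh\beta .
\label{eq:pF}
\end{equation}
Across this line lies the paramagnetic (PARA) phase, in which the local fields vanish. The same structure is found for Gallager codes of large degree and for random codes \cite{montanari01,flmr,mm}, and for random binning \cite{merhav}. The FERRO phase is usually identified with the region of successful decoding. Rigorous results for sparse codes of Sourlas' type, such as \cite{montanari05,ckpz}, concern Nishimori's temperature.

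A field that tends to zero still has a sign, however, and the sign is all that enters (\ref{eq:m}). Here we find exactly how far the decoding region of \cite{vsk} can be extended. Define $\omega<1/2$ and two more inverse temperatures by
\[
h(\omega)=R\ln2,\qquad \tanh\beta_*=\tanh^2\beta_d=\frac{\omega}{1-\omega}.
\]
We shall see that $\beta_*<\beta_d<\beta_g/2$. Put $p^*(\beta)=0$ for $\beta\le\beta_*$, and otherwise
\begin{equation}
\beta\,(1-2p^*)=
\begin{cases}
R\ln2+\ln\cosh\beta+\omega\ln\tanh\beta, & \beta_*<\beta\le\beta_d,\\[2pt]
\frac12\,(R\ln2+\ln\cosh2\beta), & \beta_d\le\beta\le\beta_g/2,\\[2pt]
\beta\,(1-2p_c), & \beta\ge\beta_g/2 .
\end{cases}
\label{eq:pstar}
\end{equation}

The code is drawn by matching $NC$ bit sockets to $MK=NC$ check sockets uniformly at random, with $C=\lceil K/R\rceil$. We take $K$ odd, since for even $K$ every $\langle S_i\rangle$ is zero by symmetry.

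\begin{theorem}
Fix $0<R<1$, $0<\beta<\infty$, $0<p<1/2$ and $\varepsilon>0$. For every sufficiently large odd $K$, the following hold with probability tending to one as $N\to\infty$. The probability is over the code in (i) and (ii), and over code and noise in (iii).
\begin{enumerate}
\item[(i)] If $p<p^*(\beta)$, then $m\ge1-\varepsilon$.
\item[(ii)] If $p>p^*(\beta)$, then $|m|\le\varepsilon$.
\item[(iii)] If $\beta<\beta_g$ and $p_F(\beta)<p<p^*(\beta)$, then the partition function has the PARA value $(1+o(1))2^N\cosh^M\beta$, and all but $o(N)$ bits have $|\langle S_i\rangle|\le e^{-cN}$, with $c=c(R,\beta,p)>0$.
\end{enumerate}
\end{theorem}

Thus Shannon's bound is attained precisely for $T\le2T_g$, and some positive noise level is tolerated precisely for $T<1/\beta_*$. The region in (iii) is non-empty for every $\beta_*<\beta<\beta_g$. Table~\ref{tab} compares the two boundaries at the rate used in Figure~4 of \cite{vsk}.

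\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$T$ & 1.5 & 2 & 3 & 4 & 5 & 10 & 20\\ \hline
FERRO boundary & 0.2145 & 0.207 & 0.158 & 0.092 & 0.017 & -- & --\\
Decoding boundary $p^*$ & 0.2145 & 0.2145 & 0.2145 & 0.207 & 0.186 & 0.089 & 0.004
\end{tabular}
\caption{Critical noise levels at $R=1/4$. Here $T_g\approx1.54$ and $1/\beta_d\approx4.72$. The FERRO phase ends at $T\approx5.22$, and decoding ends at $1/\beta_*\approx23.0$.}
\label{tab}
\end{table}

Several ingredients have precedents. Square-root cancellation among Boltzmann weights, with freezing at half the critical inverse temperature, occurs in the random energy model at complex temperature \cite{derrida,kk}. The expansion of a bit's posterior over dual words is due to Hartmann and Rudolph \cite{hr}. Signed sums over dual words also underlie statistical decoding, which was analysed in \cite{dt} under independence assumptions. Assumptions of that kind can fail \cite{cdmt}, and we make none. Linial and Mosheiff \cite{lm} organized the moments of weight counts in random linear codes by subspaces, as we do, and found that the high moments are not Gaussian. Our main tool is a moment bound for functions that are bounded both pointwise and in their Fourier coefficients. It holds at finite connectivity, and it leads to Gaussian moments after truncation in both representations.

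Section 2 gives a naive picture of the three arcs and collects the exponents involved. Section 3 describes the average over codes, and Section 4 proves the Theorem. Section 5 contains concluding remarks. The longer calculations are in the appendices.

\section{Naive Signal and Noise Picture}

\subsection{Two Representations}

By a gauge transformation we take $\xi_j=1$ for all $j$. The $J_\mu$ are then independent signs of mean $\theta=1-2p$. Put $\tau=\tanh\beta$, $\tau_*=\omega/(1-\omega)$ and
\[
W(y)=\prod_\mu(1+\tau y_\mu),\qquad y\in\{\pm1\}^M,
\]
so that $e^{-\beta{\cal H}(S)}=W(Jc(S))\cosh^M\beta$, with $Jc(S)$ the componentwise product.

A \emph{word} is a set $X$ of checks, regarded as a vector in $\F^M$. Its weight is $|X|$, and $y^X=\prod_{\mu\in X}y_\mu$. Let $\partial X$ be the set of bits that occur an odd number of times in the checks of $X$. Fix a bit $i$, and put
\[
V=\{X:\partial X=\{i\}\},\qquad V_0=\{X:\partial X=\emptyset\}.
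\]
Here $V_0$ is the dual code, and the sum of two words of $V$ lies in $V_0$. For a real function $f(y)=\sum_X\hat f(X)y^X$, summing over the spins gives
\begin{equation}
L(f):=2^{-N}\sum_S S_i\,f(Jc(S))=\sum_{X\in V}\hat f(X)J^X .
\label{eq:L}
\end{equation}
Define $L_0(f)$ in the same way, without the factor $S_i$ and with $V_0$ in place of $V$. Then $\hat W(X)=\tau^{|X|}$ and $\langle S_i\rangle=L(W)/L_0(W)$. The decoder outputs the sign of $L(W)$.

Let $d(y)$ be the fraction of negative entries of $y$. The exponential rate of $2^{-N}W(y)$ per check is $\phi(d(y))$, where
\[
\phi(x)=\beta(1-2x)-\ln\cosh\beta-R\ln2 .
\]
The following heuristic, which is not used in the proofs, explains (\ref{eq:pstar}). The message contributes a signal $e^{M\phi(p)}$ to $L(W)$. In the PARA phase the other configurations contribute about 1 to $L_0(W)$, and $\phi(p)=0$ is the line (\ref{eq:pF}). In $L(W)$ these configurations come with both signs. Their sum should be of the size of its standard deviation $e^{Ms}$, unless that is dominated by terms which a typical code does not have. There are no unrelated configurations with $d<p_c$, and no words in $V$ with $|X|<\omega M$. When one of these restrictions matters, the sum freezes on its largest terms. The three candidates for the noise exponent are therefore
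\[
a=\phi(p_c),\qquad s=\tfrac12\big[\ln(1+\tau^2)-R\ln2\big],\qquad b=\omega\ln\tau .
\]
For $\beta>\beta_*$, definition (\ref{eq:pstar}) says exactly that
\[
\phi(p^*)=\nu,\qquad
\nu=\begin{cases} b,&\beta\le\beta_d,\\ s,&\beta_d\le\beta\le\beta_g/2,\\ a,&\beta\ge\beta_g/2.\end{cases}
\]

\subsection{Exponents}
\label{sec:exp}

Write $\overline f$ for the uniform average of $f$ over $\{\pm1\}^M$. Four sums will recur. The table lists the exponential rate of the contribution to each from the shell $d(y)=x$ or $|X|=xM$, when $N=RM$. Every rate is strictly concave in $x$.
\begin{center}
\begin{tabular}{l|l|l|l}
sum & rate & peak & value\\ \hline
$\overline W$ & $G_1=h(x)-h(p_c)+\phi(x)$ & $(1-\tanh\beta)/2$ & $G_1(p_c)=a$\\
$2^{-N}\overline{W^2}$ & $G_2=h(x)-h(p_c)+2\phi(x)$ & $(1-\tanh2\beta)/2$ & $G_2(p_c)=2a$\\
$2^{-N}\sum_X\tau^{|X|}$ & $G_3=h(x)-h(\omega)+x\ln\tau$ & $\tau/(1+\tau)$ & $G_3(\omega)=b$\\
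$2^{-N}\sum_X\tau^{2|X|}$ & $G_4=h(x)-h(\omega)+2x\ln\tau$ & $\tau^2/(1+\tau^2)$ & $G_4(\omega)=2b$
\end{tabular}
\end{center}
As $\beta$ grows, the first two peaks fall through $p_c$ at $\beta_g$ and $\beta_g/2$ respectively. The last two rise through $\omega$ at $\beta_*$ and $\beta_d$. Also $\max G_2=\max G_4=2s$ and $\max G_3=\phi(0)$. Hence
\[
a\le s,\qquad b\le s,\qquad b\le\phi(0),
\]
with equality only at $\beta_g/2$, $\beta_d$ and $\beta_*$ respectively.

For $0<z<1$ one has $\ln2-h(\frac{1-z}2)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}<z^2\ln2$. It follows that
\[
\tanh^22\beta_d=1-(1-2\omega)^2<R<\tanh^2\beta_g .
\]
So $\beta_d<\beta_g/2$, while $\beta_*<\beta_d$ is immediate.

The derivative of $a-b$ with respect to $\beta$ is $1-2p_c-(1-\omega)\tau-\omega/\tau$. Thus $a-b$ is convex for $\beta\le\beta_d$ and concave for $\beta\ge\beta_d$. It is negative at $\beta_*$ and at $\beta_d$. It is positive at $\beta_g/2$, and at $\beta_g$, where $a=0$. Therefore
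\begin{equation}
a<b\ \text{ on }[\beta_*,\beta_d],\qquad
a,b<s\ \text{ on }(\beta_d,\beta_g/2),\qquad
b<a\ \text{ on }[\beta_g/2,\beta_g].
\label{eq:order}
\end{equation}
In particular $p^*<p_c$ for $\beta<\beta_g/2$. We also have $p^*>0$ for $\beta>\beta_*$, because $b<\phi(0)$ there and $\phi(0)-s=\frac12[\ln(1+\tanh2\beta)-R\ln2]$ increases with $\beta$. Finally, $\nu$ increases strictly to $0$ on $(\beta_*,\beta_g)$, so $p_F<p^*$ on this interval.

\section{Averaging over Codes}

All auxiliary constants are chosen before $K$. We write $A\lex B$ if $A\le e^{\epsilon_KM}B$ for all large $N$, where $\epsilon_K\to0$ as $K\to\infty$. The sequence $\epsilon_K$ may depend on those constants. This notation absorbs polynomial factors and the ratio of $2^N$ to $2^{RM}$. The letter $c$ without an argument denotes positive constants independent of $K$ and $N$. The constants in $O(\gamma)$ are also independent of $K$ and $N$.

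``With high probability'' (w.h.p.) means: for every sufficiently large odd $K$, with probability tending to one as $N\to\infty$. By Markov's inequality, $\E|A|\lex B$ implies $|A|\lex B$ w.h.p.

\subsection{Integer Replicas}

We use a fixed number $n$ of replicas and no analytic continuation. Given words $X_1,\dots,X_n$, let $u_\mu\in\F^n$ be the column formed by their $\mu$th entries. Put $\eta=e^{-\sqrt K}$. Everything in this subsection holds for $V_0$ as well as for $V$.

\begin{lemma}\label{lem:rep}
There are complex measures $\rho_D$ on functions $w:\F^n\to\mathbb C$, indexed by the subspaces $D$ of $\F^n$, such that for all $X_1,\dots,X_n$
\[
\PP(X_1,\dots,X_n\in V)=\sum_D\int\prod_\mu w(u_\mu)\,d\rho_D(w).
\]
The total variation of $\rho_D$ is $\lex2^{-N\dim D}$. Each $w$ in its support has the form $w(u)=\sum_x\lambda_x(-1)^{u\cdot x}$ with $\sum_x|\lambda_x|\le1$, and satisfies $|w|\le\eta$ outside some coset of $D$.
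\end{lemma}

The proof is in Appendix A. To use the lemma we introduce two norms,
\[
\|f\|_*=\max\Big\{\max_X|\hat f(X)|,\ 2^{-N}\max_y|f(y)|\Big\},\qquad
\|f\|_\circ^2=2^{-N}\sum_X\hat f(X)^2=2^{-N}\,\overline{f^2}.
\]
Both are unchanged by a \emph{shift} $\hat f(X)\to\hat f(X+X^0)$ and by a \emph{modulation} $\hat f(X)\to y^X\hat f(X)$. An \emph{information set} of $D$ is a set of coordinates onto which $D$ projects bijectively. We call $D$ \emph{balanced} if the $n$ coordinates can be partitioned into two information sets.

\begin{lemma}\label{lem:mom}
Suppose that $\|f_j\|_*\le B$ and $\|f_j\|_\circ\le A$ for $1\le j\le n$, where $B\le A$. For $D$ and $w$ as in Lemma~\ref{lem:rep},
\[
2^{-N\dim D}\Big|\sum_{X_1,\dots,X_n}\prod_j\hat f_j(X_j)\prod_\mu w(u_\mu)\Big|\lex
\begin{cases}A^n,& D\text{ balanced},\\ BA^{n-1},&\text{otherwise},\end{cases}
\]
uniformly in the $f_j$ and in $w$.
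\end{lemma}

This is proved in Appendix B. We record three consequences. First, take $n=2$ and treat $J^X$ as a modulation. This gives
\begin{equation}
\E\,L(f)^2\lex\max\{\|f\|_*,\|f\|_\circ\}^2 .
\label{eq:M2}
\end{equation}
Second, take $n=1$ in Lemma~\ref{lem:rep}. For $g\ge0$, the two subspaces give
\begin{equation}
\E\sum_{X\in V}g(X)\lex2^{-N}\sum_Xg(X)+\max_Xg(X).
\label{eq:M1}
\end{equation}
Third, suppose that every non-empty subsum of $X_1,\dots,X_n$ has weight in $[\gamma M,(1-\gamma)M]$, for a fixed $\gamma>0$. Then
\begin{equation}
\PP(X_1,\dots,X_n\in V)\lex2^{-nN}.
\label{eq:M0}
\end{equation}
Indeed, on a coset of a proper subspace some non-zero linear form is constant. At least $\gamma M$ columns therefore lie off the coset, and $\eta^{\gamma M}\le2^{-nN}$ for large $K$.

\subsection{Short Words and the Ferromagnetic State}

Call $S$ \emph{near} if at most $N/\sqrt K$ of its spins are negative. The number of near configurations is $\lex1$. Put
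\[
Z_{\rm near}=2^{-N}\sum_{S\ {\rm near}}S_i\,W(Jc(S)).
\]

\begin{lemma}\label{lem:geom}
Fix $0\le p<1/2$, $\beta>0$ and small $\gamma,\varepsilon>0$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] No non-zero word of $V\cup V_0$ has weight at most $(\omega-\gamma)M$.
\item[(b)] $d(Jc(S))>p-\gamma$ for every near $S$, and $d(Jc(S))>p_c-\gamma$ for every other $S$.
\item[(c)] The code is such that $Z_{\rm near}\ge2^{-N-1}W(J)$ with probability at least $1-\varepsilon$ over $J$.
\end{enumerate}
\end{lemma}

The proof, by expansion and a Peierls argument, is in Appendix C.

\section{Decoding}

It suffices to prove the assertions of the Theorem for one fixed bit $i$, with $m_i$ in place of $m$. The bits are exchangeable, so Markov's inequality then shows that w.h.p.\ only $o(N)$ bits are exceptional. Since $\varepsilon$ is arbitrary, constant multiples of it do not matter.

\subsection{Below the Boundary}
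\label{sec:below}

Let $\beta>\beta_*$ and $0\le p<1/2$, and let $\gamma>0$ be small. Write $W_x=W\,{\bf1}[d\le x]$ and $P_x=\sum_{|X|\le xM}\tau^{|X|}y^X$. We decompose
\begin{equation}
W=W'+P+f,\qquad W'=W_{p_c-\gamma},\qquad
P=\begin{cases}P_{\omega-\gamma},&\beta<\beta_g,\\0,&\beta\ge\beta_g.\end{cases}
\label{eq:split}
\end{equation}
By Lemma~\ref{lem:geom}(a), $L(P)=0$ w.h.p. By Lemma~\ref{lem:geom}(b), only near configurations contribute to $L(W')$, and w.h.p.
\begin{equation}
|L(W')|\le L_0(W')\lex e^{M(\phi(p)+O(\gamma))},\qquad
|L(W')-Z_{\rm near}|\lex e^{M(a+O(\gamma))}.
\label{eq:near}
\end{equation}

It remains to bound the norms of $f$. Suppose first that $\beta<\beta_g$. The positions of the peaks of $G_1$ and $G_3$ give
\begin{equation}
\max|\hat W'|\le\overline{W'}\lex e^{Ma},\qquad 2^{-N}\max|P|\lex e^{Mb}.
\label{eq:caps}
\end{equation}
Directly from the definitions,
\[
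2^{-N}\max|W-W'|\lex e^{M(a+O(\gamma))},\qquad \max|\hat W-\hat P|\le e^{M(b+O(\gamma))}.
\]
Together these bounds show that
\begin{equation}
\|f\|_*\lex e^{M(\max(a,b)+O(\gamma))}.
\label{eq:star}
\end{equation}
In the same way, $G_2$ and $G_4$ give $\|W\|_\circ\lex e^{Ms}$ and
\begin{equation}
\begin{aligned}
\|W'\|_\circ&\lex e^{Ma}\quad(\beta\le\beta_g/2),&\qquad
\|W-W'\|_\circ&\lex e^{M(a+O(\gamma))}\quad(\beta\ge\beta_g/2),\\
\|P\|_\circ&\lex e^{Mb}\quad(\beta\ge\beta_d),&
\|W-P\|_\circ&\lex e^{M(b+O(\gamma))}\quad(\beta\le\beta_d).
\end{aligned}
\label{eq:circ}
\end{equation}
By (\ref{eq:order}) and the triangle inequality, both norms of $f$ are $\lex e^{M(\nu+O(\gamma))}$. This also holds for $\beta\ge\beta_g$, where $f=W-W'$. The only new bound needed there is $\max|\hat f|\le\overline f\lex e^{M(a+O(\gamma))}$, which holds because the peak of $G_1$ is at most $p_c$. In all cases (\ref{eq:M2}) now gives, w.h.p.,
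\begin{equation}
|L(f)|+|L_0(f)|\lex e^{M(\nu+O(\gamma))}.
\label{eq:noise}
\end{equation}

Let $p<p^*$, so that $\phi(p)>\nu\ge a$. By the law of large numbers, $2^{-N}W(J)\gex e^{M(\phi(p)-\gamma)}$ w.h.p. For small $\gamma$, (\ref{eq:near}) and (\ref{eq:noise}) show that $|L(W)-Z_{\rm near}|$ is exponentially smaller than this. Lemma~\ref{lem:geom}(c) then gives $L(W)\ge2^{-N-2}W(J)>0$ with probability at least $1-\varepsilon-o(1)$ over the noise. This proves (i).

Under the hypotheses of (iii) we have $\nu<\phi(p)<0$. Moreover $L_0(P)=1$ w.h.p., the contribution of the empty word. By (\ref{eq:near}) and (\ref{eq:noise}), both $L_0(W)-1$ and $L(W)$ are exponentially small. This proves (iii).

The argument for (i) included $p=0$, where $J$ is not random. So for each fixed $t\in(\tau_*,1)$, w.h.p.
\begin{equation}
\sum_{X\in V}t^{|X|}\ge2^{-N-2}(1+t)^M .
\label{eq:lower}
\end{equation}
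We shall use this to bound the noise from below. The next three subsections cover all cases of (ii).

\subsection{Shannon's Limit}

Let $p>p_c$. We show that every decoder fails, which settles (ii) for $\beta\ge\beta_g/2$. In this subsection only, $W$ and $\phi$ are taken at $\tau=\theta$. Before the gauge transformation, the probability of $J$ given $\xi$ is $2^{-M}W(Jc(\xi))$. Any decoder $\psi(J)\in[-1,1]$ therefore satisfies
\[
|\E\,\xi_i\psi(J)|=|\E_{\rm u}\,\psi(J)L(W)|\le\E_{\rm u}|L(W)|,
\]
where $\E_{\rm u}$ averages over uniform $J$.

Since $\phi(p)=h(p_c)-h(p)<0$, we can choose $x<p$ with $\phi(x)<0$. Then $\E_{\rm u}|L(W_x)|\le\overline{W_x}\le e^{-cM}$, because $\overline{W_x}$ is a binomial tail. For $g=W-W_x$ we have
\[
\E_{\rm u}L(g)^2=\sum_{X\in V}\hat g(X)^2,\qquad
\|g\|_\circ^2\le2^{-N}\,\overline W\max g\lex e^{M\phi(x)} .
\]
Also $|\hat g(X)|\le\theta^{\omega M/2}+e^{-cM}$ when $|X|\ge\omega M/2$, and w.h.p.\ $V$ has no other words. By (\ref{eq:M1}), the sum over $V$ is w.h.p.\ exponentially small. Hence $m_i\to0$ in probability.

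\subsection{Gaussian Fields: $\beta_d<\beta<\beta_g/2$}
\label{sec:gauss}

Let $p>p^*$ and put $\sigma=\|W\|_\circ=2^{-N/2}(1+\tau^2)^{M/2}$. Now $a$, $b$ and $\phi(p)$ are all less than $s$. We use (\ref{eq:split}) with $\gamma$ small. By (\ref{eq:star}) and (\ref{eq:circ}), for large $K$,
\begin{equation}
\|f\|_*\le e^{-cM}\sigma,\qquad\|f-W\|_\circ\le e^{-cM}\sigma .
\label{eq:small}
\end{equation}
By (\ref{eq:near}), $|L(W)-L(f)|\le e^{-cM}\sigma$ w.h.p.

We normalize by the code-dependent quantity $Q=\sum_{X\in V}\hat f(X)^2$. W.h.p.\ $\hat f(X)=\tau^{|X|}-\hat W'(X)$ on $V$. Since $\tau^2>\tau_*$, (\ref{eq:lower}) gives $\sum_V\tau^{2|X|}\ge\sigma^2/4$. By (\ref{eq:M1}), (\ref{eq:caps}) and (\ref{eq:circ}), $\sum_V\hat W'(X)^2\lex e^{2Ma}$. Hence $Q\ge\sigma^2/5$ w.h.p.

Put $z_X=\hat f(X)J^X/\sqrt Q$ for $X\in V$, and $Y=\sum_Xz_X=L(f)/\sqrt Q$. Then $\sum z_X^2=1$ and $\max|z_X|\le\sqrt5\,e^{-cM}$. Let
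\[
U_n=\sum_{\substack{X_1,\dots,X_n\in V\\ \text{distinct}}}\ \prod_{j=1}^n\hat f(X_j)J^{X_j}.
\]

\begin{lemma}\label{lem:wick}
For each $n\ge1$ and all sufficiently large odd $K$, $\sigma^{-n}\E_JU_n\to0$ in probability over the code.
\end{lemma}

The proof is in Appendix D. As formal power series in $t$,
\[
\sum_{n\ge0}\frac{t^n}{n!}\frac{U_n}{Q^{n/2}}=\prod_{X\in V}(1+tz_X)
=\exp\Big(tY-\frac{t^2}2-\sum_{j\ge3}\frac{(-t)^j}{j}\sum_Xz_X^j\Big).
\]
The sums $\sum_Xz_X^j$ with $j\ge3$ tend to zero uniformly in $J$. So $U_n/Q^{n/2}$ equals the monic Hermite polynomial ${\rm He}_n(Y)$ plus a polynomial in $Y$ of degree at most $n-3$ whose coefficients tend to zero uniformly. The mean of this error is controlled by an even moment of order less than $n$. Lemma~\ref{lem:wick} and induction now show that, for any fixed $n_0$ and large $K$, the first $n_0$ moments of $Y$ given the code converge in probability to those of a standard Gaussian.

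By the method of moments, for each $\varepsilon$ there is an $n_0$ with the following property. Any law whose first $n_0$ moments are within $1/n_0$ of the Gaussian ones has its distribution function uniformly within $\varepsilon$ of the Gaussian one. Since $L(W)/\sqrt Q=Y+o(1)$ w.h.p., we obtain $|m_i|\le2\varepsilon+o(1)$ w.h.p.

\subsection{Frozen Dual Words: $\beta\le\beta_d$}

Let $p>p^*$. We use three published results. Call random signs \emph{$n$-wise independent} if any $n$ of them are independent and uniform.
\begin{itemize}
\item Suppose that every product of between 1 and $n$ out of $\ell$ random signs has mean at most $\delta$ in modulus. Then their law is within total variation $\ell^n\delta$ of an $n$-wise independent law \cite{agm}.
\item For each $\varepsilon>0$ there is an $n$ such that, for all $\ell$ and all real $\alpha_j$ and $t$, the probability of $\sum_{j\le\ell}\alpha_jx_j>t$ under any $n$-wise independent law is within $\varepsilon$ of its value for independent uniform signs \cite{dgjsv}.
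\item For independent uniform signs, if at least $k$ of the $|\alpha_j|$ exceed $\Delta$, then $\PP(|\sum\alpha_jx_j|\le\Delta)=O(k^{-1/2})$ \cite{erdos}.
\end{itemize}
Given $\varepsilon$, take $n$ from the second result and then take $\gamma>0$ small. Call $X\in V$ \emph{light} if $|X|\le(\omega+\gamma)M$. Write $P_+=P_{\omega+\gamma}$ and $H=W-P_+$, so that
\begin{equation}
L(W)=\sum_{X\ {\rm light}}\tau^{|X|}J^X+L(H).
\label{eq:light}
\end{equation}

\paragraph{The heavy words are negligible.}
We claim that w.h.p.\ $|L(H)|\le\Delta:=e^{M(b-c_0)}$ for some $c_0=c_0(\gamma)>0$. The peak of $G_4$ is at most $\omega$, so $\|H\|_\circ\le e^{M(b-c)}$. Clearly also $\max|\hat H|\le e^{M(b-c)}$. If $\beta\le\beta_*$, the peak of $G_3$ is at most $\omega$ too, so $2^{-N}\max|H|\le e^{M(b-c)}$. The claim then follows from (\ref{eq:M2}).

If $\beta>\beta_*$, fix $x$ with $p^*<x<\min(p,p_c)$ before choosing $\gamma$. Then $\phi(x)<b$. Let $\chi={\bf1}[x<d<1-x]$. By Lemma~\ref{lem:geom}(b) and $c(-S)=-c(S)$, w.h.p.\ $L(H)=L(H\chi)$. Since $\|H\chi\|_\circ\le\|H\|_\circ$, it remains to bound $\|H\chi\|_*$.

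Let $\chi(y)=1$. Then $2^{-N}W(y)\lex e^{M\phi(x)}$. On the circle $|z|=\tau_*$, pair factors $1+z$ with factors $1-z$ to get
\[
\Big|\prod_\mu(1+zy_\mu)\Big|\le(1+\tau_*)^M\lambda^{xM},\qquad\lambda=\frac{1+\tau_*^2}{(1+\tau_*)^2}<1 .
\]
Apply Cauchy's estimate to each coefficient in $z$, and use $\tau>\tau_*$ and $(1+\tau_*)\tau_*^{-\omega}=2^R$. This gives
\[
2^{-N}|P_+(y)|\lex e^{M(b+x\ln\lambda+O(\gamma))}.
\]
The Fourier coefficients of $H\chi$ differ from those of $H$ by at most
\[
\overline{|H|(1-\chi)}\le2\,\overline{W_x}+\overline{(1-\chi)}\,\max|P_+|
\lex e^{Ma}+e^{M(b+h(x)-h(p_c)+O(\gamma))}.
\]
By (\ref{eq:order}), all these exponents are below $b$ when $\gamma$ is small. Now (\ref{eq:M2}) proves the claim.

\paragraph{Many light terms exceed $\Delta$.}
Choose $0<\gamma'\le\gamma$ with $\gamma'|\ln\tau|<c_0$. Every word of weight at most $(\omega+\gamma')M$ then has $\tau^{|X|}>\Delta$. Define $t\in(\tau_*,1)$ by $t/(1+t)=\omega+\gamma'/2$, and let $G$ be $G_3$ with $t$ in place of $\tau$. By (\ref{eq:lower}), $\sum_Vt^{|X|}\gex e^{M\max G}$ w.h.p. By (\ref{eq:M1}), the words heavier than $(\omega+\gamma')M$ contribute $\lex e^{MG(\omega+\gamma')}$, which is exponentially less. By Lemma~\ref{lem:geom}(a), each single term is at most $e^{M(G(\omega)+\gamma'')}$ for any fixed $\gamma''>0$. Since $G(\omega)<\max G$, w.h.p.\ exponentially many words of $V$ have weight at most $(\omega+\gamma')M$.

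\paragraph{The light signs are almost independent.}
Put $c_1=\omega(1-2\omega)/3$, so that $\omega+3c_1=2\omega(1-\omega)<1/2$, and let $\gamma<c_1$. We show by induction on $j=2,\dots,n$ that w.h.p.\ any $j$ distinct light words satisfy
\begin{equation}
\omega+2c_1\le|X_1+\dots+X_j|/M\le1-\omega-2c_1 .
\label{eq:sums}
\end{equation}
First, every non-empty subsum of such a tuple has relative weight in $[c_1,1-c_1]$. For one or two words this follows from Lemma~\ref{lem:geom}(a) and the triangle inequality. For three or more it follows from the induction hypothesis, by adding one light word. So (\ref{eq:M0}) applies to all the tuples that we need to count.

Next, let $X_1,\dots,X_j$ have independent entries equal to 1 with probability $\omega+\gamma$. Their sum has independent entries with mean in $[\omega+3c_1,1/2]$. By Hoeffding's inequality it violates (\ref{eq:sums}) with probability at most $2e^{-2c_1^2M}$. Under this law each word of weight at most $(\omega+\gamma)M$ has probability at least $e^{-Mh(\omega+\gamma)}$. The expected number of violating tuples in $V$, among those to which (\ref{eq:M0}) applies, is therefore
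\[
\lex\exp\big\{M\,[\,j\,h(\omega+\gamma)-j\,h(\omega)-2c_1^2\,]\big\}.
\]
This tends to zero for small $\gamma$, which completes the induction.

Since $\E_JJ^X=\theta^{|X|}$, any product of between 1 and $n$ of the light signs $J^X$ has mean at most $\theta^{\omega M/2}$. By (\ref{eq:M1}), the number $\ell$ of light words is $\lex e^{O(\gamma)M}$ w.h.p. As $p>0$, we have $\ell^n\theta^{\omega M/2}\to0$ for small $\gamma$.

With independent uniform signs, the light sum in (\ref{eq:light}) would be symmetric. By the third quoted result it would lie in $[-\Delta,\Delta]$ with probability $o(1)$. By the first two, the actual sum exceeds $\Delta$ with probability at least $1/2-\varepsilon-o(1)$, and the same holds for its negative. Hence $|m_i|\le2\varepsilon+o(1)$ w.h.p. This completes the proof of the Theorem. \qed

\section{Concluding Remarks}

For regular Sourlas codes with large odd $K$ on the binary symmetric channel, we have found the limiting overlap at every finite positive temperature and every noise level off the curve (\ref{eq:pstar}). The line (\ref{eq:pF}) compares the message with the total weight of the other configurations. The decoder compares it with their signed sum, which is exponentially smaller. On the middle arc the resulting boundary is the FERRO--PARA line of \cite{vsk} with the temperature doubled. At higher temperatures the absence of short dual words causes further cancellation.

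The result concerns exact thermal averages. In the region of part (iii), estimating their signs by sampling would take exponentially many samples, so no practical algorithm follows. We have not treated the critical curve itself, small $K$ or other channels. Part (ii) is a statement about the random ensemble. Whether some structured linear code attains Shannon's bound above $2T_g$ is a question that we leave open.

\appendix

\section{Replicated Average}

We prove Lemma~\ref{lem:rep}. Start from
\[
{\bf1}[X\in V]=2^{-N}\sum_SS_i\prod_{\mu\in X}c_\mu(S),
\]
omitting $S_i$ for $V_0$. Introduce one configuration $S^l$ for each $X_l$. Give bit $j$ the label $x\in\F^n$ defined by $S^l_j=(-1)^{x_l}$, and let $\pi$ be the empirical law of the labels. We must average over codes the product of $(-1)^{u_\mu\cdot x}$ over all checks $\mu$ and all labels $x$ on the sockets of $\mu$.

The labels on the $MK$ check sockets form a uniformly random sequence of type $\pi$. This is the law of independent samples from $\pi$, conditioned on an event of probability at least $(MK+1)^{-2^n}$. Write the indicator of that event as a Fourier integral over $t\in[0,2\pi]^{\F^n}$. The average then becomes an integral of $\prod_\mu q_t(u_\mu)^K$ against a complex measure of total variation at most $(MK+1)^{2^n}$, where
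\[
q_t(u)=\sum_x\pi(x)e^{{\rm i}t(x)}(-1)^{u\cdot x}.
\]
The function $w=q_t^K$ has a character expansion of total mass at most 1, as required.

Put $\delta=K^{-1/2}$, and assign to $(S^1,\dots,S^n)$ the subspace
\[
D={\rm span}\{u:|q_0(u)|>1-4\delta\}.
\]
If $|q_t(u)|>1-\delta$, the character $(-1)^{u\cdot x}$ is at distance less than $\sqrt{2\delta}$ in $L^2(\pi)$ from a unimodular multiple of $e^{-{\rm i}t(x)}$. If this holds for both $u$ and $u'$, the triangle inequality gives $|q_0(u+u')|>1-4\delta$. All such $u$ therefore lie in one coset of $D$. Outside it, $|w|\le(1-\delta)^K\le\eta$.

Finally, $q_0(u)$ is the mean spin of the product configuration $\prod_{l:u_l=1}S^l$. For uniform $S^1,\dots,S^n$ and linearly independent vectors $u$, these products are independent and uniform. Each has $|q_0(u)|>1-4\delta$ with probability at most $2e^{Nh(2\delta)}2^{-N}$. A union bound over the bases of $D$ shows that the fraction of tuples assigned to $D$ is $\lex2^{-N\dim D}$. Collecting their terms defines $\rho_D$. \qed

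\section{Moment Bound}

We prove Lemma~\ref{lem:mom}. Let $v+D$ be the distinguished coset of $w$. Write $w$ as $w{\bf1}_{v+D}$ plus at most $2^n$ point masses of size at most $\eta$. A unit point mass at $u$ is ${\bf1}_{u+D}$ times an average of signed characters. So $w$ is a combination of products of a character and a coset indicator, with total mass at most $1+2^n\eta$.

Expanding $\prod_\mu w(u_\mu)$ costs a factor $(1+2^n\eta)^M\lex1$. In each term, the cosets shift the $\hat f_j$ and the characters modulate them. It therefore suffices to bound
\[
\Lambda=\sum_{X:\ u_\mu\in D\ \forall\mu}\ \prod_j\hat f_j(X_j).
\]
If a subspace $D$ has disjoint information sets $I_1$ and $I_2$, the Cauchy--Schwarz inequality gives, for any functions $g_j$,
\begin{equation}
\sum_{X:\ u_\mu\in D\ \forall\mu}\ \prod_j|g_j(X_j)|\le
\prod_{j\in I_1\cup I_2}\Big(\sum_X|g_j(X)|^2\Big)^{1/2}\prod_{j\notin I_1\cup I_2}\max|g_j| .
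\label{eq:CS}
\end{equation}
We shall apply this to some replicas directly and to the others after a Fourier transform.

Let $r(I)$ be the dimension of the projection of $D$ onto the coordinates $I$. It is the rank function of a matroid whose bases are the information sets. Edmonds' theorem \cite{edmonds} states that a matroid on a set $E$ with rank function $r$ has two disjoint bases if and only if
\[
|E\setminus E'|\ge2\,[r(E)-r(E')]\qquad\text{for all }E'\subseteq E .
\]
Choose $I$ to maximize $|I|-2r(I)$, and let $F$ be its complement. By maximality, the projection of $D$ onto $I$ has two disjoint information sets.

Let $D'\subseteq\F^F$ consist of the vectors of $D$ that vanish on $I$, and let $k$ be the dimension of its orthogonal complement $D'^\perp\subseteq\F^F$. Then $|F|-k=\dim D-r(I)$. The rank function $r^*$ of $D'^\perp$ satisfies, for $E\subseteq F$,
\[
r^*(F)-r^*(F\setminus E)=|E|-[r(I\cup E)-r(I)]\le|E|/2,
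\]
where the inequality again comes from maximality. So $D'^\perp$ also has two disjoint information sets.

Fix the words $X_j$ with $j\in I$. The columns of the remaining words then range over cosets of $D'$. Identify $\{\pm1\}$ with $\F$. By Poisson summation, the sum over the remaining words equals $2^{-Mk}$ times a signed sum of $\prod_{j\in F}f_j(y_j)$, over the tuples $(y_j)$ with all columns in $D'^\perp$. By (\ref{eq:CS}) its modulus is at most
\[
2^{-Mk}(2^{M+N}A^2)^k(2^NB)^{|F|-2k}=2^{N(|F|-k)}A^{2k}B^{|F|-2k}.
\]
This bound does not depend on the fixed words. Summing over them with (\ref{eq:CS}) contributes at most $(2^NA^2)^{r(I)}B^{|I|-2r(I)}$. Thus
\[
|\Lambda|\le2^{N\dim D}B^eA^{n-e},\qquad e=(|I|-2r(I))+(|F|-2k),
\]
and both brackets are non-negative. If $e=0$, then $n=2\dim D$ and the maximum of $|I|-2r(I)$ is zero. The full coordinate set is then also a maximizer, so it splits into two information sets. Hence $e\ge1$ unless $D$ is balanced. \qed

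\section{Expansion and the Ferromagnetic State}

We prove Lemma~\ref{lem:geom}, beginning with a standard expansion estimate (compare \cite{ss}). For a set $\Gamma$ of $\ell\ge1$ bits, let ${\rm odd}(\Gamma)$ be the set of checks that meet it an odd number of times. Fix $\delta_0\in(0,\omega/2)$ with $h(\delta_0)<R/1200$. We claim that w.h.p., for all $\Gamma$,
\begin{equation}
|{\rm odd}(\Gamma)|\ge
\begin{cases}C\ell/2,&\ell\le N/(64K),\\ M/140,&N/(64K)<\ell\le\delta_0N.\end{cases}
\label{eq:expand}
\end{equation}

In the first range put $x=K\ell/N$, and reveal the partners of the $C\ell$ sockets of $\Gamma$ in turn. Each lands in a check already met with conditional probability at most $2x$. If there are fewer than $C\ell/4$ such repeats, at least $C\ell/2$ checks are met exactly once. The probability that some $\Gamma$ fails is therefore at most
\[
\sum_\ell\binom N\ell2^{C\ell}(2x)^{C\ell/4}\le\sum_\ell\big[32eK(32x)^{C/4-1}\big]^\ell .
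\]
Since $32x\le1/2$, this tends to zero for large $K$ by dominated convergence.

In the second range, mark the check sockets independently with probability $\ell/N$. Conditioning on exactly $C\ell$ marks gives the true law and multiplies probabilities by at most $NC+1$. Before conditioning, the checks are odd independently, with probability at least $(1-e^{-1/32})/2>1/70$. By Chernoff's bound, fewer than $M/140$ are odd with probability at most $e^{-M/560}$. There are at most $e^{Nh(\delta_0)}$ sets, so (\ref{eq:expand}) follows.

\paragraph{Part (a).}
The same argument applies with bits and checks exchanged, since $C\le K/R+1$ and $N\ge RM/2$. It shows that w.h.p.\ $|\partial X|>1$ for all words with $0<|X|\le\delta_0M$. By (\ref{eq:M0}), the expected number of words of $V\cup V_0$ with weight between $\delta_0M$ and $(\omega-\gamma)M$ is $\lex e^{M(h(\omega-\gamma)-h(\omega))}$. This tends to zero.

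\paragraph{Part (b).}
Fix $S$ with mean spin $q$. At the same cost $NC+1$, we may treat the signs $J_\mu c_\mu(S)$ as independent with mean $\theta q^K$. If $S$ is not near, then $\theta q^K\le\eta$, because $K$ is odd. The probability that $d\le p_c-\gamma$ is then $\lex e^{M(h(p_c-\gamma)-\ln2)}$, which is exponentially smaller than $2^{-N}$. If $S$ is near, the mean is at most $\theta$, so $d\le p-\gamma$ has probability $\lex e^{-2\gamma^2M}$. The number of near $S$ is $\lex1$. Union bounds finish both cases.

\paragraph{Part (c).}
Write $Z_{\rm near}=Z^+-Z^-$ according to the value of $S_i$. Call two bits adjacent if they share a check. In a near configuration with $S_i=-1$, let $\Gamma$ be the connected component of negative spins that contains $i$. No check meets both $\Gamma$ and another negative spin. Reversing $\Gamma$ gives a near configuration with $S_i=1$, and this configuration together with $\Gamma$ determines the original one. Hence
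\[
Z^-\le\Xi\,Z^+,\qquad \Xi=\sum_\Gamma\exp\Big(-2\beta\sum_{\mu\in{\rm odd}(\Gamma)}J_\mu\Big),
\]
where the sum is over connected sets $\Gamma\ni i$ of size at most $N/\sqrt K$.

Since $\theta>0$, there is an $\alpha\in(0,1]$ with $\zeta=\E\,e^{-2\alpha\beta J_\mu}<1$. There are at most $(eKC)^\ell$ connected sets of size $\ell$ containing $i$. For a code satisfying (\ref{eq:expand}), subadditivity of $x^\alpha$ gives
\[
\E_J\,\Xi^\alpha\le\sum_{\ell\ge1}\big(eKC\zeta^{C/2}\big)^\ell+e^{Nh(K^{-1/2})}\zeta^{M/140}.
\]
This is less than $\varepsilon/2$ for large $K$ and $N$. So $\Xi\le1/2$ with probability at least $1-\varepsilon$. In that case $Z_{\rm near}\ge Z^+/2\ge2^{-N-1}W(J)$. \qed

\section{Sums over Distinct Words}

We prove Lemma~\ref{lem:wick}. Choose $\kappa\in(0,\omega/2)$ with $n^2h(\kappa)<c/2$, where $c$ is the constant in (\ref{eq:small}). Put
\[
\Psi(X_1,\dots,X_n)=\prod_{j<l}{\bf1}\big[\,|X_j+X_l|>\kappa M\,\big].
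\]
By Lemma~\ref{lem:geom}(a), w.h.p.\ $\Psi$ is the indicator of distinctness on $V^n$. Let $\tilde U_n$ be $U_n$ with $\Psi$ in place of that indicator. It suffices to show that $\E(\E_J\tilde U_n)^2=o(\sigma^{2n})$. This expectation is a sum over two groups $X$ and $X'$ of $n$ words each:
\[
\sum_{X,X'}\PP(\text{all }2n\text{ words lie in }V)\,\Psi(X)\Psi(X')\,
\theta^{|\sum_jX_j|+|\sum_jX'_j|}\prod_j\hat f(X_j)\hat f(X'_j).
\]
Apply Lemma~\ref{lem:rep} with $2n$ replicas. Fix $D$ and $w$, with distinguished coset $v+D$. We show that the corresponding sum, multiplied by $2^{-N\dim D}$, is exponentially smaller than $\sigma^{2n}$, uniformly in $w$. There are three cases.

\paragraph{$D$ is not balanced.}
The powers of $\theta$ are averages of modulations. A point mass on $\F^M$ has a character expansion of total mass 1. So $\Psi(X)\Psi(X')$ is a combination of modulations of total mass at most $(2e^{Mh(\kappa)})^{n^2}$. Lemma~\ref{lem:mom}, with $B=e^{-cM}\sigma$ and $A=2\sigma$, gives a bound $\lex e^{-cM/2}\sigma^{2n}$.

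\paragraph{Two coordinates in the same group agree throughout $v+D$.}
Then $\Psi(X)\Psi(X')\ne0$ forces more than $\kappa M$ columns off the coset. Since $\max|\hat f|\le\sigma$, the sum is at most $2^{2nM}\eta^{\kappa M}\sigma^{2n}$. This is at most $e^{-M}\sigma^{2n}$ for large $K$.

\paragraph{$D$ is balanced and no such pair agrees.}
Here $\dim D=n$. Take absolute values, drop $\Psi$, and use
\[
|w|\le{\bf1}_{v+D}+\eta,\qquad |\hat f(X)|\le\tau^{|X|}+|\hat f(X)-\hat W(X)| .
\]
The first majorant is a positive combination of coset indicators of total mass at most $1+2^{2n}\eta$. By (\ref{eq:CS}) and (\ref{eq:small}), the terms containing a factor $|\hat f-\hat W|$ contribute $\lex e^{-cM}\sigma^{2n}$. The remaining term factorizes over columns and is at most
\[
2^{-nN}(\Theta+2^{2n}\eta)^M,\qquad \Theta=\sum_{u\in v+D}\tau^{|u|}\theta^{g(u)},
\]
where $g(u)\in\{0,1,2\}$ counts the groups in which $u$ has odd weight. We have $\sigma^{2n}=2^{-nN}(1+\tau^2)^{nM}$, and there are finitely many cosets. So it remains to show that $\Theta<(1+\tau^2)^n$.

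Let $I_1$ and $I_2$ be complementary information sets. By the Cauchy--Schwarz inequality,
\[
\Theta\le\sum_{u\in v+D}\tau^{|u_{I_1}|}\tau^{|u_{I_2}|}\le(1+\tau^2)^n .
\]
Equality in the second step requires the affine bijection $u_{I_1}\mapsto u_{I_2}$ to preserve weight. It then fixes zero and permutes the unit vectors. So $v+D$ is the space of vectors that are constant on the pairs of a perfect matching. By assumption, each pair has one coordinate in each group. The indicator $u$ of a pair lies in $v+D$ and has $g(u)=2$. Since $\theta<1$, the first inequality is then strict. \qed

\end{document}
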